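# The Maximum Checkpoint Problem: Narrowing the Gap to About One Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of the *maximum checkpoint problem* (*MCP*) is an undirected graph on $n$ vertices, a set of source-destination pairs, and an explicit list $\mathcal P$ of paths joining them. We seek a multicut that minimizes the largest number of its edges on any listed path. Hajiaghayi, Khandekar, Kortsarz and Mestre gave an $O(\sqrt{n\log n/\mathsf{opt}})$ approximation and a hardness of 2.

For every fixed $\varepsilon>0$ we give a randomized polynomial-time algorithm with ratio $O(\log^{2+\varepsilon}n\cdot\log(2|\mathcal P|))$. This is $O(\log^{3+\varepsilon}n)$ when there are polynomially many paths. We also show that ratio $O(\log^{2-\varepsilon}n)$ is unattainable, even with at most $n$ paths, unless NP has randomized quasi-polynomial-time algorithms.

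## 1 Introduction

A transit operator who inspects tickets has two conflicting wishes. No traveler should be able to avoid all inspectors, and travelers on the popular routes should not be stopped again and again.

Hajiaghayi, Khandekar, Kortsarz and Mestre [7] modeled this as *MCP*. The inspected edges must form a multicut, and the cost is the number of inspections on the worst popular route. Their main theorem for general graphs is a polynomial-time $O(\sqrt{n\log n/\mathsf{opt}})$ approximation. They proved that beating ratio 2 is NP-hard, and asked whether the problem has a polylogarithmic approximation or is as hard as *MAX-REP*. Under a standard complexity assumption, and for polynomially many paths, we place the best ratio between $\log^{2-\varepsilon}n$ and $\log^{3+\varepsilon}n$.

### 1.1 Related work

Minimum multicut has an $O(\log n)$ approximation [5], and so does the sum version of the checkpoint problem [7]. For the max version we know of no published improvement on [7].

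Several other cut problems minimize the worst of many costs. Kasperski and Zieliński [9] proved a conditional hardness of $\log^{1-\varepsilon}K$ for $s$-$t$ cut with $K$ cost scenarios. Charikar, Gupta and Schwartz [4] gave an $O(\sqrt n)$ approximation for minimizing the largest cut weight at a vertex; see also [8].

More is known for $s$-$t$ *paths* with $K$ scenarios. Li, Xu and Zhang [12] obtained ratio $O(\log n\log K)$ in quasi-polynomial time. Carlson, Makarychev and Mosenzon [3] proved a conditional hardness of $\tilde\Omega(\log^2 n)$.

Guruswami and Sinop [6] solve only the part of a hierarchy relaxation that a local rounding algorithm reads. We share that aim, but bound the work by a different argument.

**Notation and problem definitions.** The graph is $G=(V,E)$ and the pairs are $(s_1,t_1),\dots,(s_k,t_k)$, where $k\le n^2$. Every member of $\mathcal P$ is a simple path joining some pair, and every pair has such a path. We write $\mathsf{cp}_{E'}(P)=|P\cap E'|$.

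**Definition 1.** *MCP asks for a set $E'\subseteq E$ whose removal separates every pair and which minimizes $\max_{P\in\mathcal P}\mathsf{cp}_{E'}(P)$. The minimum is denoted by $\mathsf{opt}$.*

A set $B$ written in place of a vertex or index denotes an average. For example, $M(B,u)=|B|^{-1}\sum_{c\in B}M(c,u)$.

**Our results.** We first show that *MCP* has no $O(\log^{2-\varepsilon}n)$ approximation unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$ (Theorem 2.2). The gap amplification is that of [3], carried over from paths to cuts. We add a gadget that turns arbitrary edge sets into source-destination paths.

Our main result is a randomized polynomial-time $O(\log^{2+\varepsilon}n\cdot\log(2|\mathcal P|))$ approximation for each fixed $\varepsilon>0$ (Theorem 3.9). For polynomially many paths and $\varepsilon<1/2$, this beats the ratio of [7] whenever $\mathsf{opt}\le n/\log^6n$. In the remaining range one can run both algorithms.

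The difficulty is that a path may have many short edges at the same LP distance from a source, so that one threshold cuts them all. We cover the vertices by regions around centers. In each region we condition the LP solution on the center and magnify all lengths. The path constraints hold again at the new scale, and we recurse.

Two obstacles remain. The full hierarchy of conditionings has quasi-polynomial size, so we build it lazily and use a convex penalty to limit its growth. The recursion is also almost logarithmically deep, so the rounding must lose only a $1+o(1)$ factor at a typical level.

The conditioning is in the style of Sherali and Adams [15]. The rounding borrows from the tribes function of Ben-Or and Linial [2] and from clustering with exponential shifts [13]. Tracking an exponential moment through a recursion follows [12], and the last step is ball carving as in Bartal [1].

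## 2 Hardness

We use the following theorem of Petrank [14]. For some constant $\delta>0$, it is NP-hard to distinguish 3-colorable graphs $H$ (*yes instances*) from graphs in which every 3-coloring leaves at least a $\delta$ fraction of the edges monochromatic (*no instances*).

**Reduction.** Complete each edge of $H$ to a *triple* by adding a new vertex. The *gadget* has two terminals, joined by one path for each old or new vertex. Each path has three edges, labeled 1, 2 and 3. A *test* picks a uniform triple and a uniform label, and consists of the three edges with that label on the paths of that triple.

Let $G_0$ be a single edge $st$. Obtain $G_{j+1}$ from $G_j$ by replacing every edge with a gadget. Let $T_0=E(G_0)$, and let $T_{j+1}$ be the union of independent tests in the gadgets that replace the edges of $T_j$. Fix a depth $r$, put $m=|E(G_r)|$, and call $T_r$ a random *scenario*.

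**Lemma 2.1.** *There is a constant $q\in(0,1)$ for which $\lceil 2mq^{-r}\rceil$ independent scenarios have the following properties. In a yes instance, some $s$-$t$ cut of $G_r$ meets every scenario once. In a no instance, with probability at least $2/3$, every $s$-$t$ cut meets some scenario in at least $g=\lceil(qr/3)^2\rceil$ edges.*

*Proof.* In a yes instance, color the vertices so that every triple has all three colors. Selecting on each path the edge labeled by its color gives a cut of the gadget that meets every test once. Use this cut recursively.

In a no instance, fix a cut $F$. Call an edge of $G_j$ *blocked* if $F$ separates its endpoints within the subgraph of $G_r$ that replaces it. Let $F_0=E(G_0)$. Form $F_{j+1}$ by choosing one blocked edge on each path of the gadget of each edge of $F_j$. Then $F_r\subseteq F$.

The choices in one gadget define a coloring. The number of chosen edges in a test therefore has mean 1, is at most 3, and is zero with probability at least $\delta/3$.

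Put $y_j=|F_j\cap T_j|$. Given $T_j$ with $y_j\ge1$, the increment $\xi=y_{j+1}-y_j$ is a sum of $y_j$ independent, bounded, mean-zero variables, each of variance at least $\delta/3$. Hence $\mathbb E\xi^2=\Theta(y_j)$ and $\mathbb E\xi^4=O(y_j^2)$. Hölder's inequality gives $\mathbb E\xi^+=\frac12\mathbb E|\xi|=\Omega(\sqrt{y_j})$. By the Paley–Zygmund inequality, $\xi\ge q\sqrt{y_j}$ with probability at least $q$, for a constant $q$. In that event $\sqrt{y_{j+1}}\ge\sqrt{y_j}+q/3$.

Thus $y_r\ge g$ with probability at least $q^r$. A union bound over cuts leaves failure probability at most $2^me^{-2m}<1/3$. □

We now turn scenarios into paths. Let $Z=mg$, and let $Q$ be the least prime above $m(m+1)Z$. Take the complete graph on $V(G_r)\times\mathbb Z_Q$, and call $\{u\}\times\mathbb Z_Q$ the *block* of $u$. List the following paths.

1. For each block and each nonzero $d\in\mathbb Z_Q$, the path visiting its positions $0,d,2d,\dots,(Q-1)d$.
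2. For each scenario and each shift $i\in\mathbb Z_Q$, a path formed by concatenating one stretch per edge $uv$ of the scenario. The stretch has $m+1$ vertices and alternates between the blocks of $u$ and $v$. The $j$th vertex of the whole path has position $i+j$.
3. For each $i\in\mathbb Z_Q$, the single edge from $(s,i)$ to $(t,i)$.

Extend each path of the first two kinds by a new pendant vertex. The two ends of every listed path form a source-destination pair.

**Theorem 2.2.** *Fix $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, no randomized quasi-polynomial-time algorithm approximates MCP within $O(\log^{2-\varepsilon}n)$, even when $|\mathcal P|\le n$.*

*Proof.* In a yes instance, let $S$ be the component of $s$ after removing the cut of Lemma 2.1. Remove all pendant edges and all edges leaving $S\times\mathbb Z_Q$. A path of the second kind loses at most $m$ edges inside stretches, $m-1$ edges between them, and its pendant edge. Every other path loses one edge. So $\mathsf{opt}\le2m$.

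Consider a no instance for which the conclusion of Lemma 2.1 holds, and suppose that a multicut has value less than $Z$. By the paths of the first kind, it separates at most $QZ$ ordered pairs in each block. So all but at most $Z$ vertices of each block, its *outliers*, lie in one *main* component.

For some $i$, neither $(s,i)$ nor $(t,i)$ is an outlier. The edges of $G_r$ whose two blocks have different main components therefore form an $s$-$t$ cut. Some scenario contains $g$ of these edges. Since $Q>m(m+1)Z$, some shift of its path avoids all outliers. That path has at least $mg=Z$ checkpoints, a contradiction.

The gap is $g/2=\Omega(r^2)$, and the instance has size $|V(H)|^{O(r)}$. With $r=\lceil\log|V(H)|\rceil^{\lceil2/\varepsilon\rceil}$, the size is quasi-polynomial and $\log^{2-\varepsilon}n=o(r^2)$. □

## 3 Approximation for *MCP* in general graphs

Fix $\varepsilon\in(0,1)$. Hidden constants may depend on $\varepsilon$. We assume that $n$ is large, since bounded instances can be solved exactly. We also assume that $\mathsf{opt}$ is known: we try every value up to $n$, and abandon a value if one of the programs below becomes infeasible.

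Let $\ell=\lceil\ln n\rceil$, and let $R$ be the least perfect square with $R\ge\ell^{\varepsilon/6}$. Set
$$\alpha=\frac1{\ell R^3},\qquad \gamma=\frac{\alpha}{\sqrt R},\qquad h=\Big\lceil\frac{20\ell}{\ln R}\Big\rceil .$$
Note that $\gamma\ge\ell^{-2}$ and $h\ln\ell=O(\ell)$. Fix an integer $a\ge2$ with $\ln1000/\ln a\le\varepsilon/20$.

**LP formulation.** The basic variables form a pseudometric $d:V\times V\to[0,1]$ with
$$d(s_i,t_i)=1\quad(i\le k),\qquad \sum_{e\in P}d(e)\le\mathsf{opt}\quad(P\in\mathcal P).\tag{1}$$

Further variables are attached to the *nodes* of a forest. Each node describes a vertex set $S$ and a weight. Node $z$ has a variable $m_z$ for the weight, $p_z(v)$ for the weight of "$v\in S$", and $D_z(u,v)$ for the weight of "$u\notin S,\ v\in S$". Write $x_z(u,v)=D_z(u,v)+D_z(v,u)$. All variables are nonnegative, and
$$D_z(v,v)=0,\qquad D_z(u,w)\le D_z(u,v)+D_z(v,w),\tag{2}$$
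$$D_z(u,v)-D_z(v,u)=p_z(v)-p_z(u),\qquad p_z\le m_z,\qquad x_z\le m_z,\tag{3}$$
$$\sum_{e\in P}x_z(e)\le\mathsf{opt}\cdot m_z\qquad(P\in\mathcal P).\tag{4}$$
There is one root $i$ for each pair, with
$$m_i=\frac1{2R},\qquad p_i(v)=\frac{d(s_i,v)}{2R},\qquad x_i\le\frac d{2R}.\tag{5}$$
A child $y$ of $z$ comes with a nonempty set $B_y\subseteq V$, and satisfies
$$m_y=R\,p_z(B_y),\qquad p_y(v)=R\,D_z(v,B_y),\qquad x_y\le R\,x_z.\tag{6}$$

**Lemma 3.1.** *Constraints (1)–(6) are feasible for every forest.*

*Proof.* Let $d$ indicate separation by an optimal multicut. Give root $i$ weight $1/(2R)$, and let its set be the complement of the component of $s_i$. If $z$ has set $S$, give its child $y$ the set $V\setminus S$ and the weight $Rm_z|B_y\cap S|/|B_y|$. Set each variable to the node's weight times the corresponding indicator. The boundary of each set lies in the multicut, which gives (4). The other constraints are immediate. □

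We measure how well a vertex $c$ represents a vertex $v$ at node $z$ by
$$\Delta_z(c,v)=D_z(c,v)+D_z(v,c)/\ell .$$
This lies in $[0,m_z]$, vanishes for $c=v$, and obeys the triangle inequality.

### 3.1 Maintaining centers

The LP solution changes as the forest grows. We need to follow these changes without creating many large subproblems.

A *quasimetric* here is a nonnegative matrix $M$ with $M(c,u)\le M(c,v)+M(v,u)$. Its diagonal need not vanish. The *variation* of a sequence of matrices is the sum of the absolute changes of all entries over all steps.

Our procedure reads a sequence of $N\times N$ quasimetrics, where $N\le n$, and maintains a list of *centers*. A center $y$ has a nonempty set $B_y\subseteq[N]$ and an integer *capacity* $1\le N_y\le N$, both fixed at its creation. It also has a *bonus* $b_y\in[0,\alpha]$, which may change. Put
$$\nu_y=\Big(\frac{N_y}{\ell N}\Big)^{20a}.$$

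The *score* of $y$ at index $u$ is $b_y-M(B_y,u)$. Call $u$ *ready* if $M(u,u)\le2\gamma$. A listed center *competes* for a ready index $u$ if its score is within $4\gamma$ of the best listed score at $u$.

**Lemma 3.2.** *There is a deterministic procedure, using polynomial time per matrix, with the following properties.*

*(a) The best score at every ready index is nonnegative.*

*(b) During its whole life, $y$ competes for at most $N_y$ indices. When it is created, every row in $B_y$ has an entry at most $\alpha$.*

*(c) The sum of $\nu_y$ over the current list is at most 1. The sum over all centers ever created is at most $1+\Gamma/N^2$, where $\Gamma$ is the variation of the input.*

*Proof.* Let $J=\lceil\log_a\ell\rceil$, $t_i=\alpha/1000^i$ and $\kappa_i=\ell^{-a^i}$. Then $\kappa_J\le1/n$. Since $1000^J\le1000\ell^{\varepsilon/20}$, we also have $t_J\ge200\gamma$.

Each input $M_1=M$ passes through stages $1,\dots,J$. Stage $i$ receives a quasimetric $M_i$ and produces $M_{i+1}$. Within that stage write $t=t_i$, $\kappa=\kappa_i$, $\phi=\kappa^3/16$ and $r=\lceil\kappa N\rceil$.

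*Rebuilding.* The stage rebuilds at the first step, and whenever the variation of $M_i$ since its last rebuild exceeds $t\phi^2N^2/4$. It discards its centers and sets $U=[N]$. Then, while some $v$ makes both
$$B=\{c:M_i(c,v)\le t\}\qquad\text{and}\qquad U'=\{u\in U:M_i(v,u)\le t\}$$
have size at least $\phi N$, it creates a center with set $B$ and removes $U'$ from $U$. This creates at most $1/\phi$ centers.

*Output.* At every step, using the centers of this stage, define
$$\sigma_i(u)=\max\big(0,\ \max_y\,(3t-M_i(B_y,u))\big),\qquad M'(c,u)=M_i(c,u)+\sigma_i(u).$$
Let $\rho(c)$ be the average of the $r$ smallest values of $M'(c,\cdot)$, capped at $t$. Let $\rho'(c)$ be the average of the $r$ smallest values of $M'(c,\cdot)+\rho(\cdot)$, also capped at $t$. Define $M_{i+1}(c,u)$ as the average of the three numbers
$$M'(c,u),\qquad M'(c,u)+\rho(u)-\rho(c),\qquad M'(c,u)+\rho'(u)-\rho'(c).\tag{7}$$
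Since $M'$ is a quasimetric, all three are nonnegative, and $M_{i+1}$ is a quasimetric.

*Sparsity.* We claim that every row of $M_{i+1}$ has fewer than $\kappa N$ entries that are at most $\xi=t/72$.

Just after a rebuild, every removed index has $\sigma_i\ge t$. The stopping rule then leaves at most $\phi N^3$ triples $(u,v,w)$ with $M'(u,v)<t$ and $M'(v,w)<t$. Between rebuilds, the variation of $M'$ is at most $2/\phi$ times that of $M_i$, because $|B_y|\ge\phi N$. So at most $\phi N^2$ entries fall from at least $t$ to at most $t/2$. At all times, therefore, at most $3\phi N^3$ triples have both entries at most $t/2$.

Suppose that row $c$ has $r$ entries $M_{i+1}(c,u)\le\xi$. For these $u$, each number in (7) is at most $3\xi$. We obtain in turn
$$\rho(c)\le3\xi,\qquad M'(c,u)+\rho(u)\le6\xi,\qquad\rho'(c)\le6\xi,\qquad\rho'(u)\le9\xi .$$
By Markov's inequality, each such $u$ has at least $r/2$ indices $v$ with $M'(u,v)+\rho(v)\le18\xi$. Each such $v$ has at least $r/2$ indices $w$ with $M'(v,w)\le36\xi=t/2$. This gives $r^3/4>3\phi N^3$ triples, a contradiction.

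*Part (a).* Let $\beta_i$ be the sum of $(\rho+\rho')/3$ over the stages before $i$, and let $V_i=\beta_i+\sum_{j<i}\sigma_j$. Then
$$M_i(c,u)=M(c,u)+V_i(u)-\beta_i(c),\qquad 0=V_1\le\dots\le V_{J+1}.$$
Give a center of stage $i$ the bonus $b_y=\beta_i(B_y)+4t_i\le\alpha$. Its score at $u$ is $4t_i+V_i(u)-M_i(B_y,u)$.

Let $u$ be ready. Sparsity at stage $J$ gives
$$M(u,u)+\sum_j\sigma_j(u)=M_{J+1}(u,u)>t_J/72>2\gamma .$$
So there is a last stage $j$ with $\sigma_j(u)>0$. The center attaining $\sigma_j(u)$ has score $t_j+V_j(u)+\sigma_j(u)$. This is at least $V_{J+1}(u)\ge0$, because $\sum_{i\ge j}2t_i/3\le t_j$.

*Part (b).* The best score at $u$ is at least $V_i(u)$. So a center $y$ of stage $i$ competes for $u$ only if $M_i(B_y,u)\le5t_i$.

For $i=1$ take $N_y=N$. For $i\ge2$, consider the moment when $y$ is created. An index with $M_i(B_y,u)\le6t_i$ has entries at most $12t_i\le t_{i-1}/72$ in at least half the rows of $B_y$. By sparsity there are at most $2\kappa_{i-1}N$ such indices, and by construction there is at least one.

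Any other index needs variation at least $t_i\phi N$ in its column before $y$ can compete for it. This happens to at most $\phi N/4$ indices before $y$ is discarded. So $N_y=\lfloor3\kappa_{i-1}N\rfloor$ suffices. Finally, $M_i(c,v)\le t_i$ implies $M(c,v)\le t_i+\beta_i(c)\le\alpha$.

*Part (c).* Let $\Gamma_i$ be the variation of $M_i$. If $M'$ changes by $\delta$ in $\ell_1$ norm, then $\rho$ changes by at most $\delta/r$, and $\rho'$ by at most $(\delta+N\delta/r)/r$. So a step without a rebuild changes $M_{i+1}$ by $O(\kappa^{-5})$ times the change of $M_i$.

A step with a rebuild changes $M_{i+1}$ by at most $5tN^2$ more than it changes $M_i$. There are at most $4\Gamma_i/(t\phi^2N^2)$ rebuilds after the first. Hence $\Gamma_{i+1}\le O(\kappa_i^{-6})\Gamma_i\le\kappa_i^{-7}\Gamma_i$. Since $\prod_{j<i}\kappa_j\ge\kappa_i$, we get $\Gamma_i\le\kappa_i^{-7}\Gamma$.

As $1/t_i\le\ell^2\le1/\kappa_i$, stage $i$ creates at most $\kappa_i^{-18}(1+\Gamma/N^2)$ centers in total. It lists at most $16\kappa_i^{-3}$ at a time. Each of them has $N_y/(\ell N)\le\kappa_i^{1/a}$, and so $\nu_y\le\kappa_i^{20}$. Summing over $i$ proves (c). □

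### 3.2 Building the forest

Every node $z$ has a capacity $N_z$ and a coefficient $\omega_z$. Roots have capacity $n$ and coefficient 1.

A node $z$ of depth less than $h$ has $N_z$ *slots*, initially vacant, and its own copy of the procedure of Lemma 3.2. A vertex placed in a slot stays there. Each center $y$ created by the procedure becomes a child of $z$, with $\omega_y=\ell^{-7}\nu_y\omega_z$. Nodes stay in the LP even after their centers are discarded.

The procedure reads a matrix $M_z$ indexed by the slots. Entries involving a vacant slot equal 2. To *refresh* $M_z$, we inspect every other entry. If it is outside $[\Delta_z+\gamma,\Delta_z+2\gamma]$, we reset it to $\Delta_z+3\gamma/2$.

Subject to (1)–(6), we minimize the penalty
$$\sum_z\frac{\omega_z}{N_z^2}\sum_{c,v\text{ in slots of }z}\big((1-\Delta_z(c,v))^+\big)^2.\tag{QP}$$
This is a convex quadratic program, so it can be solved exactly in polynomial time [10].

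**Algorithm** BUILD-FOREST

1. create the $k$ roots
2. **repeat**
3. $\quad$ solve (QP) for the current forest and slots
4. $\quad$ call VISIT$(i,V)$ for every root $i$
5. **until** a round creates no node

**Procedure** VISIT$(z,X)$

1. $X_z\leftarrow X$; **if** $z$ has depth $h$ **then return**
2. give a slot of $z$ to each vertex of $X$ that lacks one
3. refresh $M_z$, pass it to the procedure, and create a child for each new center
4. **for** each listed center $y$ created in an earlier round **do**
5. $\quad X'\leftarrow\{v\in X: y\text{ competes for }v\}$
6. $\quad$ **if** $X'\ne\emptyset$ **then** VISIT$(y,X')$

The *final forest* consists of the nodes visited in the last round, with the values from that round. For a node $z$ of this forest and its children $y$ in it, define
$$f_y(v)=p_z(v)+b_y-\Delta_z(B_y,v)=b_y+\frac{m_y-(1+1/\ell)\,p_y(v)}R,\qquad f=\max_yf_y.\tag{8}$$
The two expressions agree by (3) and (6).

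**Lemma 3.3.** *The algorithm is well defined. Every node $z$ of the final forest has $m_z\le1$. If its depth is less than $h$, then:*

*(a) $p_z\le f\le p_z+\alpha$ on $X_z$;*

*(b) $X_y$ contains every $v\in X_z$ with $f_y(v)\ge f(v)-3\gamma$;*

*(c) $|f_y(u)-f_y(v)|\le2x_z(u,v)$.*

*Proof.* Lemma 3.2(b) guarantees that there are enough slots and that $B_y$ consists of occupied slots.

We show by induction that at every visit $m_z\le1$ and $p_z\le1/(2R)$ on $X_z$. This holds at the roots. If it holds at $z$, then $\Delta_z\le1$. The refreshed $M_z$ is then a quasimetric in which every occupied slot is ready.

If $y$ competes for $v\in X_z$, Lemma 3.2(a) gives $\Delta_z(B_y,v)\le\alpha+4\gamma\le2\alpha$. Hence $p_y(v)\le2R\ell\alpha\le1/(2R)$. By (3) and (6), $m_y\le Rp_z(v)+p_y(v)\le1$. This completes the induction.

For every listed center, $b_y-\Delta_z(B_y,v)$ exceeds its score at $v\in X_z$ by an amount in $[\gamma,2\gamma]$. So a center within $3\gamma$ of maximizing this quantity competes for $v$. This gives (b), and with Lemma 3.2(a) it gives (a). Part (c) follows from (8) and $|p_y(u)-p_y(v)|\le x_y(u,v)\le Rx_z(u,v)$. □

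**Lemma 3.4.** BUILD-FOREST *runs in polynomial time.*

*Proof.* The capacity ratios telescope along a root path. So every node has
$$\omega_z\ge n^{-20a}\ell^{-(20a+7)h}\ge n^{-c_0}$$
for an integer constant $c_0$. Suppose that each of the first $T=n^{c_0+3}$ rounds creates a node. Let $\Omega$ be the sum of the coefficients after these rounds.

Write the penalty in round $t$ as $\Phi_t=\sum_{j\in I_t}\mu_j(g_j^t)^2$, where $g_j=(1-\Delta_z(c,v))^+$. The index sets $I_t$ increase, and $\sum_j\mu_j\le\Omega$.

For $s<t$, the solution of round $t$ restricts to a feasible solution of round $s$. Its midpoint with the solution of round $s$ is feasible too. By convexity,
$$\Phi_s\le\sum_{j\in I_s}\mu_j\Big(\frac{g^s_j+g^t_j}2\Big)^2,\qquad\text{and hence}\qquad \sum_{j\in I_s}\mu_j(g_j^s-g_j^t)^2\le2(\Phi_t-\Phi_s).$$
Sum the second inequality over all dyadic intervals $[s,t]\subseteq[1,T]$. Intervals of one length telescope, so the total is $O(\Omega\log T)$.

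We now use the dyadic argument of Rademacher and Menshov. Apart from the first two, each reset of a matrix entry ends a *jump*. This is the interval since its previous reset. Throughout a jump the entry's term is in the penalty, and $g_j$ differs by more than $\gamma/2$ at the two ends.

A jump splits into $O(\log T)$ dyadic intervals. By Cauchy–Schwarz, the squared changes of $g_j$ on them sum to $\Omega(\gamma^2/\log T)$. Different jumps of one entry use different dyadic intervals. So, if $J_z$ counts the jumps at $z$,
$$\sum_z\omega_zJ_z/N_z^2\le O(\gamma^{-2}\log^2T)\cdot\Omega\le O(\ell^6)\cdot\Omega .$$

The variation of $M_z$ is at most $4N_z^2+2J_z$. Lemma 3.2(c) now gives
$$\Omega\le k+\ell^{-7}\sum_z\omega_z\big(5+2J_z/N_z^2\big)\le k+\Omega/2 .$$
There are thus at most $2kn^{c_0}<T$ nodes, a contradiction.

Each round creates polynomially many nodes per existing node. The same bound on $\Omega$ holds after any smaller number of rounds, so every program solved has polynomial size. □

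### 3.3 Rounding one tree

From now on we use only the final forest. For a non-root node $y$ put $L_y=8\ln(1/\nu_y)$ and $w_y=L_y/\gamma$. Let $\mathcal L_z$ be the largest sum of $L_y$ along a downward path from $z$, excluding $z$ itself. Put $\zeta=\ell^{-2}$. Using $\nu_y\le1/\ell$, Lemma 3.2(c), and the telescoping of capacities, we have
$$L_y\ge8\ln\ell,\qquad\sum_{y\text{ child of }z}L_ye^{-L_y/2}\le\zeta,\qquad\mathcal L_z=O(\ell).\tag{9}$$

The next algorithm returns a random approximation of $\{v\in X_z:p_z(v)\ge\theta\}$. For a child $y$ and a real number $s$, a *$(y,s)$-sample* is the set
$$X_y\setminus\text{LEVEL-SET}\Big(y,\ \frac{m_y+R(b_y-s)}{1+1/\ell}\Big).$$
By (8), it approximates $\{v\in X_y:f_y(v)\ge s\}$. All random choices are independent.

**Algorithm** LEVEL-SET$(z,\theta)$

1. **if** $z$ has depth $h$ **then return** $\{v\in X_z:p_z(v)\ge\theta\}$
2. $S\leftarrow\{v\in X_z:f(v)\ge\theta+\gamma/2\}$ $\quad$ // the *core*
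3. **for** each child $y$, **repeat** $\mathrm{Poisson}(e^{L_y})$ times
4. $\quad$ draw a Poisson process of rate $w_y$ on $[\theta-\gamma,\theta+\gamma]$
5. $\quad$ draw a $(y,s)$-sample for each of its points $s$
6. $\quad$ **if** there is a sample **then** add the intersection of the samples to $S$ $\quad$ // a *cluster*
7. **return** $S$

**Lemma 3.5.** *The output contains every $v\in X_z$ with $p_z(v)\ge\theta+2\alpha$, and no $v$ with $p_z(v)\le\theta-2\alpha$. A $(y,s)$-sample contains every $v\in X_y$ with $f_y(v)\ge s+\gamma/20$, and no $v$ with $f_y(v)\le s-\gamma/20$. The expected number of calls is at most $e^{2\mathcal L_z}=n^{O(1)}$.*

*Proof.* We use induction from the leaves. The first statement at $y$ implies the second, because $4\alpha/R\le\gamma/20$. So every vertex of a cluster has $f>\theta-2\gamma$. The first statement at $z$ follows from this, the definition of the core, and Lemma 3.3(a). By (9), the expected number of calls is at most
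$$1+\sum_y2L_ye^{L_y}e^{2\mathcal L_y}\le1+2\zeta e^{2\mathcal L_z}\le e^{2\mathcal L_z}.\qquad\square$$

**Marked edges.** The following notions are used only in the analysis. An edge is *inside* $X_z$ if both its endpoints lie there. The output *cuts* such an edge if it contains exactly one endpoint. We will mark some cut edges. At depth $h$ nothing is marked. A sample inherits the cut edges and marks of the call that produced it.

Suppose that $z$ has depth less than $h$. An edge $e$ inside $X_z$ is *long* if $x_z(e)>\gamma/40$, and *short* otherwise. By (4), a path has at most $40\,\mathsf{opt}/\gamma$ long edges. Across a short edge, $f$ and each $f_y$ change by at most $\gamma/20$.

A short edge is *open* if it has an endpoint outside the core. Both endpoints then have $f<\theta+0.55\gamma$. If a cluster of $y$ contains one of them, both have $f_y>\theta-1.1\gamma$. In that case the edge is inside $X_y$, by Lemma 3.3(b).

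View each edge as a unit segment. For every edge that a sample cuts, choose an independent uniform *breakpoint*. The sample *covers* the part of that edge between the breakpoint and the endpoint it contains. It also covers every edge with both endpoints in it, and nothing else. A cluster covers the points covered by all its samples.

A breakpoint on an open edge is *exposed* if all other samples of its cluster cover it and no other cluster does. We *mark* a cut edge if it is long, or if it has an exposed breakpoint from a sample in which it is marked.

Consider a short edge $uv$ with $u\in S$ and $v\notin S$. It is open. If $u$ lies in a cluster, then the clusters cover the points near $u$ but not those near $v$. Breakpoints are almost surely distinct, so the coverage changes at an exposed breakpoint. We have shown:

> (∗) A short cut edge has an exposed breakpoint, or has an endpoint that is in the core but in no cluster.

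**Coverage of a point.** Fix a short edge $e$, an endpoint $u$, and an interior point $q$. Sums over $y$ now range over the children with $e$ inside $X_y$. Let $\chi_y(s)$ be the probability that a $(y,s)$-sample does not cover $q$. Define
$$\Lambda_y(\theta)=\exp\Big(L_y-w_y\int_{\theta-\gamma}^{\theta+\gamma}\chi_y(s)\,ds\Big),\qquad\Lambda=\sum_y\Lambda_y .$$
The number of clusters covering $q$ is Poisson with mean $\sum_y(\Lambda_y-e^{-L_y})\ge\Lambda-\zeta$. The subtracted terms account for repetitions with no sample.

Let $I_y$ be the interval of those $\theta\le f_y(u)+2\gamma$ for which $e$ is open. By Lemma 3.5, a sample of $y$ can have an exposed breakpoint on $e$ only when $\theta\in I_y$. Put
$$\pi_y=e^{-L_y/2}+\int_{I_y}w_y\Lambda_ye^{-\Lambda}\,d\theta .$$

**Lemma 3.6.** *For $0<\tau\le1$,*
$$\sum_y\int_{I_y}\tau w_y\Lambda_ye^{-\tau\Lambda}\,d\theta\le1+2\zeta.\tag{10}$$
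*Moreover, $\sum_y\pi_y\le1+3\zeta$, and $\Lambda_ye^{-\Lambda}\le2\pi_y$ throughout $I_y$.*

*Proof.* Write $g=f_y(u)$. By Lemma 3.5, $\chi_y=0$ below $g-\gamma/10$ and $\chi_y=1$ above $g+\gamma/10$. Almost everywhere,
$$-\Lambda_y'=w_y\big(\chi_y(\theta+\gamma)-\chi_y(\theta-\gamma)\big)\Lambda_y\in[0,w_y\Lambda_y].$$

Every $\theta\in I_y$ exceeds $g-0.55\gamma$. On the part of $I_y$ with $\theta\le g+0.6\gamma$, we therefore have $w_y\Lambda_y=-\Lambda_y'$. Together these parts contribute at most $\int-\tau\Lambda'e^{-\tau\Lambda}\,d\theta\le1$ to (10).

The rest of $I_y$ has length at most $2\gamma$. There the integral of $\chi_y$ is at least $1.5\gamma$, so $\Lambda_y\le e^{-L_y/2}$. By (9), these parts contribute at most $2\zeta$. This proves (10) and the bound on $\sum\pi_y$. It also proves the last assertion for $\theta>g+0.6\gamma$.

For smaller $\theta\in I_y$, the interval $[\theta,\theta+1/w_y]$ lies in $I_y$. On it, $e^{-\Lambda}$ is nondecreasing and $\Lambda_y$ decays at rate at most $w_y$. Hence $\pi_y\ge(1-1/e)\Lambda_y(\theta)e^{-\Lambda(\theta)}$. □

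We use two standard identities for a Poisson process $\Pi$ of finite intensity $\mu$ [11]. For nonnegative measurable $F$ and bounded nonnegative measurable $g$,
$$\mathbb E\sum_{T\in\Pi}F(T,\Pi\setminus T)=\int\mathbb E F(T,\Pi)\,\mu(dT),\qquad\mathbb E\prod_{T\in\Pi}g(T)=\exp\int(g-1)\,d\mu.\tag{11}$$
The first is the Mecke equation.

Fix a path $P\in\mathcal P$, and let $Y$ denote the number of marked edges of an output or sample that lie on $P$. Put
$$\lambda_0=\frac{\gamma}{\ell R^2},\qquad\lambda=\frac{\lambda_0}{\mathsf{opt}},\qquad K_z=Re^{\mathcal L_z/\ell}=O(R).$$
We will repeatedly use $\lambda\sum_{e\in P}x_z(e)\le\lambda_0$, the identity $w_yR\lambda_0=L_y/(\ell R)$, and the inequality $e^t-1\le te^t$.

**Lemma 3.7.** *For every edge $e$ inside $X_z$, the output of* LEVEL-SET$(z,\theta)$ *satisfies*
$$\int_{\mathbb R}\mathbb E\big[\mathbf 1\{e\text{ is marked}\}\,e^{\lambda Y}\big]\,d\theta\le K_z\,x_z(e).$$

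*Proof.* The claim is trivial at depth $h$. Assume that it holds for the children of $z$. Changing variables and using $x_y\le Rx_z$, we find that $(y,s)$-samples satisfy
$$\int\mathbb E\big[\mathbf 1\{e\text{ is marked}\}e^{\lambda Y}\big]ds\le(1+1/\ell)K_yx_z(e),\qquad\int\mathbb E\big[e^{\lambda Y}-1\big]ds=O(R\lambda_0).\tag{12}$$
The second bound follows by summing the first over $e\in P$.

*Step 1: isolating one breakpoint.* Let $\Pi_\tau$ be the Poisson process of clusters at threshold $\theta$, with its intensity multiplied by $\tau\in(0,1]$. Each cluster carries its samples. Call an edge *hit* if it has an exposed breakpoint from a sample in which it is marked. Let $Z$ count the hit edges of $P$.

Adding clusters cannot expose an existing breakpoint. So $Z$ is subadditive under unions of collections of clusters. For a single cluster, $Z$ is at most the sum of $Y$ over its samples. With expectations taken over $\Pi_\tau$, define
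$$\psi_\tau=\mathbb E e^{\lambda Z}-1,\qquad G_\tau(e)=\mathbb E\big[\mathbf 1\{e\text{ is hit}\}e^{\lambda Z}\big],\qquad U_\tau(q)=\mathbb E\big[\mathbf 1\{q\text{ is uncovered}\}e^{\lambda Z}\big].$$
All three depend on $\theta$, and $\psi_\tau\le\lambda\sum_{e\in P}G_\tau(e)$.

Bound the indicator in $G_\tau(e)$ by the number of breakpoints witnessing it. Apply the Mecke equation first to the witnessing cluster and then to the witnessing sample. Its breakpoint $q$ is uniform on $e$. Subadditivity leaves three independent factors:

- The witnessing sample contributes at most $\tau e^{L_y}w_y(1+1/\ell)K_yx_z(e)$.
- The other samples of its cluster must cover $q$. By (11) and (12), they contribute at most $\exp(-w_y\int_{\theta-\gamma}^{\theta+\gamma}\chi_y+O(w_yR\lambda_0))$.
- The other clusters contribute $U_\tau(q)$.

Since $K_y\le K_ze^{-L_y/\ell}$ and $L_y\ge8\ln\ell$, we obtain
$$G_\tau(e)\le K_zx_z(e)\int_e\ \sum_{y:\,\theta\in I_y}e^{-L_y/(2\ell)}\,\tau w_y\Lambda_y\,U_\tau(q)\,dq.\tag{13}$$

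*Step 2: a coarse bound.* Split $\Pi_\tau$ into $j$ independent copies of $\Pi_{\tau/j}$, where $j\ge\tau\Lambda$ is a positive integer. By subadditivity,
$$U_\tau(q)\le\big(e^{-\tau(\Lambda-\zeta)/j}+\psi_{\tau/j}\big)^j\le\exp\big(\zeta-\tau\Lambda+3j\psi_{\tau/j}\big).\tag{14}$$

We claim that $\psi_\tau\le R^{-1/2}$ for all $\tau$ and $\theta$. Fix $\theta$. The claim holds for all sufficiently small $\tau$, since $Z$ is bounded and $\Pi_\tau$ is empty with probability tending to 1. Suppose that it holds on $(0,\tau/2]$. Taking $j=\max(2,\lceil\tau\Lambda\rceil)$ in (14) gives
$$U_\tau(q)\le2e^{-\tau\Lambda/2}.\tag{15}$$
Now $\tau\Lambda e^{-\tau\Lambda/2}\le1$ and $w_y=O(\ell/\gamma)$. So (13) yields $\psi_\tau=O(\lambda_0R\ell/\gamma)=O(1/R)$, which is at most $R^{-1/2}$. Repeatedly doubling the range of $\tau$ proves the claim, and with it (15).

Substituting (15) into (13) and applying (10) with $\tau/2$ also gives
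$$\int\psi_\tau\,d\theta=O(R\lambda_0).\tag{16}$$

*Step 3: short edges.* Fix $q$, let $j=\lceil8\ln\ell\rceil$, and integrate the sum in (13) over $\theta$ with $\tau=1$.

Where $\Lambda\ge j$, (15) gives $U_1\le2\zeta e^{-\Lambda/4}$. By (10), this range contributes $O(\zeta)$.

Where $\Lambda<j$, (14) gives $U_1\le e^{\zeta-\Lambda}(1+6j\psi_{1/j})$, since $3jR^{-1/2}\le1$. By Lemma 3.6 and (16), this range contributes at most
$$e^\zeta\sum_ye^{-L_y/(2\ell)}\,\pi_y\Big(1+O\Big(\frac{jL_y}{\ell R}\Big)\Big)\le e^\zeta\sum_ye^{-L_y/(3\ell)}\pi_y\le e^{-3/\ell}(1+O(\zeta)).$$

The two contributions total at most $e^{-1/\ell}$. Hence $\int G_1(e)\,d\theta\le e^{-1/\ell}K_zx_z(e)$. Counting the long edges as well gives
$$\lambda Y\le\lambda Z+40\lambda_0/\gamma\le\lambda Z+1/\ell .$$
The lemma follows for short $e$.

*Step 4: long edges.* By Lemma 3.5, a long edge $e$ can be cut only for $\theta$ in an interval of length $x_z(e)+4\alpha\le(1+160\sqrt R)\,x_z(e)$. For each $\theta$ we have $\mathbb Ee^{\lambda Y}\le e^{1/\ell}(1+\psi_1)\le2$. So the integral is at most $Rx_z(e)\le K_zx_z(e)$. □

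**Lemma 3.8.** *At a root, every edge $e$ satisfies $\int\Pr[e\text{ is cut but not marked}]\,d\theta\le2n^{-10}$.*

*Proof.* Let $u_z$ be this integral at node $z$, taken to be zero if $e$ is not inside $X_z$. At depth $h$ we have $u_z\le1$. At other nodes only short edges matter, and we consider the two cases of (∗).

In the first case, the exposed breakpoint comes from a sample that cuts $e$ without marking it. Repeat Step 1 with $\lambda=0$ for these samples. Here $U_1\le e^{\zeta-\Lambda}$, so by (10) the contribution is at most
$$\frac{1+1/\ell}R\,e^\zeta(1+2\zeta)\max_yu_y\le\frac2R\max_yu_y .$$

In the second case, exactly one endpoint $v$ is in the core. This confines $\theta$ to an interval of length at most 1. Choose $y$ with $f_y(v)=f(v)$. Every $(y,s)$-sample with $s\le\theta+0.45\gamma$ contains $v$. So the number of clusters containing $v$ is Poisson with mean at least $e^{0.45L_y}-1\ge\ell^2$.

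Thus $u_z\le(2/R)\max_yu_y+e^{-\ell^2}$. At a root this gives $u_z\le(2/R)^h+2e^{-\ell^2}\le2n^{-10}$. □

### 3.4 From cuts to a multicut

An *$i$-ball* is the set $V\setminus\text{LEVEL-SET}(i,\theta)$, with $\theta$ uniform in $[\frac1{10R},\frac1{5R}]$. By (5) and Lemma 3.5, it contains $s_i$, and all its vertices have $d(s_i,v)<0.45$.

**Algorithm** CHECKPOINTS

1. run BUILD-FOREST
2. **for** $i=1,\dots,k$ **do**
3. $\quad C_i\leftarrow$ the intersection of $\mathrm{Poisson}(4\ell)$ independent $i$-balls, or $V$ if there are none
4. partition $V$ into the sets $C_i\setminus\bigcup_{j<i}C_j$ and the remainder
5. **return** the set $Sol$ of edges between different parts

We can now prove the main theorem.

**Theorem 3.9.** *For every fixed $\varepsilon>0$, MCP with an explicit list of paths has a randomized polynomial-time algorithm that returns a multicut whose value, with probability at least $1-2^{-n}$, is*
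$$O\big(\log^{2+\varepsilon}n\cdot\log(2|\mathcal P|)\big)\cdot\mathsf{opt}.$$
*In particular, the ratio is $O(\log^{3+\varepsilon}n)$ when $|\mathcal P|$ is polynomial in $n$.*

*Proof.* With probability at least $1-kn^{-4}$, every $C_i$ uses at least one ball. Every source then lies in a part of $d$-diameter less than 1, so $Sol$ is a multicut. By Lemma 3.8, the probability that some ball has an unmarked cut edge is $O(k\ell\cdot n^2\cdot Rn^{-10})=o(1)$.

Fix $P\in\mathcal P$. Let $Q_i$ be the set of its edges with no endpoint in $C_1\cup\dots\cup C_i$. Let $Z_i$ count the edges of $Q_{i-1}$ that are marked in one ball of $C_i$ and have an endpoint lying in all the other balls of $C_i$.

For an edge of $Sol$, the first $C_i$ containing an endpoint contains exactly one. So if every cut edge of every ball is marked, then $\mathsf{cp}_{Sol}(P)\le\sum_iZ_i$.

By Lemma 3.7 and (5), a ball satisfies
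$$\mathbb E\big[\mathbf 1\{e\text{ is marked}\}e^{\lambda Y}\big]=O(R)\,d(e),\qquad\mathbb E\big[e^{\lambda Y}-1\big]=O(R\lambda_0).$$
By (11), for any vertex $v$, the product of $\mathbf 1\{v\in A\}e^{\lambda Y(A)}$ over the balls $A$ of $C_i$ has expectation at most
$$\Pr[v\in C_i]\,e^{O(\ell R\lambda_0)}\le2\Pr[v\in C_i].$$
Condition on the choices for the first $i-1$ sources. Since $Z_i\le\sum_AY(A)$, the Mecke equation gives
$$\mathbb E\big[e^{\lambda Z_i}-1\big]\le\sum_{e\in Q_{i-1}}\beta_e\Pr[e\notin Q_i],\qquad\text{where }\beta_e=O(\lambda\ell R)\,d(e).$$

Put $W_i=1+2\sum_{e\in Q_i}\beta_e$. By (1), $\sum_{e\in P}\beta_e=O(\ell R\lambda_0)\le1/2$, so $1\le W_i\le2$. Under the same conditioning,
$$\mathbb E\big[e^{\lambda Z_i}W_i\big]\le\mathbb EW_i+2\,\mathbb E\big[e^{\lambda Z_i}-1\big]\le W_{i-1}.$$
Thus $e^{\lambda(Z_1+\dots+Z_i)}W_i$ is a supermartingale, and $\mathbb Ee^{\lambda\sum_iZ_i}\le2$.

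By Markov's inequality and a union bound, with probability at least $3/4-o(1)$ the set $Sol$ is a multicut and every $P\in\mathcal P$ has
$$\mathsf{cp}_{Sol}(P)\le\frac{\ln(8|\mathcal P|)}\lambda=\ell^2R^{11/2}\ln(8|\mathcal P|)\cdot\mathsf{opt}.$$
This is the claimed bound, since $R^{11/2}=O(\ell^\varepsilon)$.

The expected running time is polynomial by Lemmas 3.4 and 3.5. Polynomially many bits of precision suffice for the random choices: all thresholds have polynomially bounded densities, and the recursion magnifies errors by at most $R^h=n^{O(1)}$. Stopping the rounding at ten times the bound on its expected time leaves success probability at least $1/2$. Repeat it $n$ times and return the best multicut found, or $E$ if there is none. □

## 4 Discussion and open problems

Section 3 never uses the fact that the members of $\mathcal P$ are paths. Theorem 3.9 therefore holds for any explicit family of edge sets.

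Our bounds are not tight. For polynomially many paths they differ by a factor of $\log^{1+2\varepsilon}n$. One source of loss is easy to identify. To keep the regions $X_y$ local, we tilt $f_y$ in (8) by a factor $1+1/\ell$, and the depth of the recursion allows little more. This confines the random shifts to a window of width about $1/\ell$. Can wider shifts be used without a loss that compounds, giving ratio $\log^{2+o(1)}n$?

The exponent of the running time depends on $\varepsilon$ and is very large, so a practical or deterministic algorithm with a comparable ratio would be valuable. Finally, our hard instances have a large optimum. We do not know the best ratio when $\mathsf{opt}$ is a constant.
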